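# The Complexity of Predicting the Recovery Phase of Glover's Pseudo Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A major iteration of Glover's pseudo primal-dual method for integer programming consists of one all-integer pivot, which may destroy dual feasibility, and a recovery phase that restores it. The recovery can be exponentially long. Glover asked whether its result can be predicted and whether the troublesome tableaus can be recognized. We determine the complexity of both tasks for integer data written in binary.

For any number of variables, the length of a recovery and any tableau in it can be computed in polynomial time. Unless P = NC, this cannot be improved to a fast parallel computation, even with one constraint and a fixed number of variables. With three variables it is P-complete to decide whether the first major iteration leaves the constraint tight. With four it is P-complete to decide whether that iteration outgains a dual simplex pivot by a given amount. With five it is P-complete to distinguish a very short recovery from one of nearly maximal length. When the data run through an arithmetic progression, the corresponding existence and counting problems are NP-complete and #P-complete. With two variables and one constraint, finding the point reached reduces in NC to Euclid's algorithm.

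## 1. Introduction.

Glover [5] modified Gomory's all-integer algorithm [7] by pivoting on the row that the dual simplex method would choose and repairing dual feasibility afterward. He proved that the repair is finite, and that pivot and repair together advance at least as far as the simplex pivot. His last example shows that the repair can be very slow. He left open whether the features of that example characterize the difficult cases, and whether the result of many repair steps can be foreseen.

This paper gives an algorithm and matching hardness results. Every recovery breaks into polynomially many pieces, each a single step or an arithmetic progression of tableaus, and so can be predicted in polynomial time. On the other hand, a single recovery on a knapsack problem with three variables can evaluate an arbitrary Boolean circuit. With five variables the circuit can decide whether the recovery is short or long, even though the optimal solution is evident by inspection. To our knowledge, neither a polynomial prediction nor a hardness result was known for this procedure. We also know of no earlier P-completeness theorem for an algorithm of Euclidean type acting on a fixed number of integers.

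Section 2 recalls the method and fixes notation. Section 3 explains the ideas informally and relates them to earlier work; the proofs do not depend on it. The results are stated in Section 4 and proved in Section 5. Section 6 contains two examples and some open questions.

## 2. Notation and Description of the Method.

The problem is to minimize $wb$ subject to $wA\ge c$ and $w\in\mathbb Z^m$. The data are integers, and $A=(A^o,I)$, $c=(c^o,0)$, so that $w\ge0$ is among the constraints. The tableau has rows $a^i=(-b_i,A_i)$ for $1\le i\le m$ and bottom row $a^0=(0,c)$, with columns numbered from 0. The rows $a^1,\dots,a^m$ are linearly independent and are assumed lexicographically (lex) negative at the start.

Given a column $r$, a *pivot* on a row $a^k$ with $a_{kr}>0$ replaces every other row $a^i$, $i\ge0$, by $a^i-\lceil a_{ir}/a_{kr}\rceil a^k$. The method of [5] is as follows.

1. Stop if $a_{0j}\le0$ for all $j\ge1$.
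2. Choose $r\ge1$ with $a_{0r}>0$. Among the rows $i\ge1$ with $a_{ir}>0$, pivot on the row $s$ for which $a^i/a_{ir}$ is lex largest.
3. If $a^1,\dots,a^m$ are lex negative, go to 1.
4. Among the lex positive rows $i\ge1$ with $a_{ir}<0$, take the one for which $a^i/a_{ir}$ is lex smallest. Negate it, pivot on it, and go to 3.

The iterations of Step 4 that follow one Step 2 form a *recovery*, and their number is its *length*. Step 2 and its recovery form a *major iteration*. We write $D=a_{sr}$ for the pivot element at Step 2. The bottom row always equals $(wb,\,c-wA)$, in terms of the original data, for an integer vector $w$ called the *current point*.

We use two facts from the proof of Theorem 4 in [5]. During a recovery, each lex positive row $a^i$, $i\ge1$, has $a_{ir}<0$. Each such row is also lex smaller than the negative of the latest pivot row.

It is convenient to rename the rows during a recovery. Let $p$ be the latest pivot row and let $u^0=-a^0$. Let $u^1,\dots,u^{m-1}$ be the negatives of the remaining rows; we call the indices $1,\dots,m-1$ *slots*. Put
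$$n=p_r,\qquad x_i=u^i_r,\qquad \pi=-p_0,\qquad \gamma_i=-u^i_0 .$$
Then $0\le x_i<n$ for all $i\ge0$. The number $x_0$ is the slack of constraint $r$ at the current point, and $\gamma_0$ is the cost of that point.

The recovery continues while some slot holds a lex negative $u^i$. Step 4 then selects, among the slots with $x_i>0$, the slot $v$ for which $u^i/x_i$ is lex smallest. If the old pivot row is assigned to slot $v$, the iteration reads
$$p'=u^v,\qquad (u^v)'=k\,u^v-p,\qquad (u^i)'=u^i-q_iu^v\quad(i\ge0,\ i\ne v),\tag{1}$$
where $k=\lceil n/x_v\rceil\ge2$ and $q_i=\lfloor x_i/x_v\rfloor$. Since $n$ decreases strictly, the length is at most $D-1$.

Our lower bounds concern *knapsack problems*
$$\text{minimize }\sum_{i=1}^m b_iw_i\quad\text{subject to}\quad\sum_{i=1}^m a_iw_i\ge c,\quad w\ge0\text{ and integer},\tag{2}$$
with positive integer data. Here the first major iteration involves no choice, since $r=1$ is forced. A dual simplex pivot would raise the objective value to $c\min_i b_i/a_i$. The *surplus* is the amount by which the value after the first major iteration exceeds this number. Theorem 5 of [5] shows that the surplus is nonnegative.

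NC is the class of problems, or functions, computable in polylogarithmic time by polynomially many processors. P-completeness refers to NC many-one reductions [8]. A P-complete problem is not in NC unless P = NC.

## 3. An Outline of the Ideas.

**3.1. Runs.** In Glover's slow example, many consecutive iterations have $k=2$ and all $q_i=0$, so two rows move along an arithmetic progression. Glover extrapolates this progression by inspection. Arnold and Bellmore [2] skip patterned sequences of iterations in a related primal algorithm. The idea of skipping is thus not new. What we add is that a recovery always consists of few such progressions and few other steps. Within a progression the numbers $x_i$ may hardly decrease, but across consecutive progressions the differences $n-x_i$ undergo a Euclidean algorithm of their own.

**3.2. Bounds as registers.** Let $\omega$ and $\omega_i$ be the variables attached to the pivot row and to the slots. Suppose that after an integer shift the constraint reads $n\omega-\sum x_i\omega_i\ge0$ and the known bounds read $\omega_i\ge\beta_i$. This is a single-column bounding form in the sense of [5], and it gives
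$$\omega\ge\Big\lceil \sum x_i\beta_i/n\Big\rceil .$$
At the next iteration $\omega$ becomes the variable of slot $v$. The bounds $\beta_i$ therefore behave as registers, one of which is overwritten at each step. By building the tableau backward we can prescribe the ratios $x_i/n$ well enough to perform additions and rounded multiplications. The costs then force Step 4 to select the intended slots.

**3.3. Relation to earlier work.** The complexity of predicting a pivoting algorithm has been studied for the simplex method by Adler, Papadimitriou and Rubinstein [1], Disser and Skutella [3], and Fearnley and Savani [4]. In their hardness results the dimension grows with the instance.

The closest result to ours is that of Karloff and Ruzzo [10]: it is P-complete to decide whether $(\cdots((\sigma\bmod n_1)\bmod n_2)\cdots)\bmod n_T$ is zero. By (1), $x_0$ undergoes just such a sequence of reductions. In [10], however, the moduli are an arbitrary list in the input. Here they must all be generated from three integers by a Euclidean recursion. For the remainder sequence of two integers, neither P-completeness nor membership in NC is known [13].

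Three of our devices have precedents. Chains of multiplications and rounded divisions by constants were studied from the standpoint of complexity by Ibarra, Leininger and Moran [9]. Carrying each Boolean value together with its complement is the device used by Goldschlager [6] for monotone circuits. Nguyen and Pak [11] obtain hardness in fixed dimension, for Presburger sentences, by storing a long list in the quotients of a continued fraction.

## 4. The Results.

**Theorem 1.** *Let any tableau at Step 2 be given, together with a column $r$ on which Step 2 can be performed. The length of the ensuing recovery can be computed in polynomial time. So can the tableau after any number of its iterations, that number being given in binary.*

The proof also shows that the near cancellation of two rows, which Glover observed in his example, occurs in every long recovery. Let $\ell$ be the number of binary digits of $D$.

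**Corollary 1.** *Let $R$ be a positive integer. If a recovery is longer than $R(m+1)\ell(2\ell+1)$, then at some iteration the latest pivot row $p$ and the lex positive row $a$ selected at Step 4 satisfy $|p_j+a_j|\le|p_j|/R$ for $j=0$ and $j=r$.*

For the lower bounds, a *circuit* $F$ has values $z_1,\dots,z_N$, of which the first $L$ are inputs, $1\le L<N$. Each later $z_j$ is the NAND or the NOR of two earlier values, not necessarily distinct. For an integer $t\ge0$, let $F(t)$ be the value of $z_N$ when $z_j$ is the binary digit of weight $2^{j-1}$ in $t$, for $j\le L$.

A *family* is a set of problems (2), indexed by the integers $0\le t<2^L$, whose data are affine functions of $t$. It is specified by these functions and the number $2^L$.

**Theorem 2.** *From a circuit $F$ one can construct in NC a family with three variables, in which only $c$ depends on $t$, such that the first major iteration ends at a point with $\sum a_iw_i=c$ if and only if $F(t)=1$.*

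**Theorem 3.** *From a circuit $F$ one can construct in NC a rational number $\Delta$ and a family with four variables, in which only $c$ depends on $t$, such that the surplus exceeds $\Delta$ if and only if $F(t)=1$.*

**Theorem 4.** *From a circuit $F$ and an integer $G\ge3$ one can construct in NC a number $T=O(N)$ and a family with five variables, in which only $a_4$ and $b_4$ depend on $t$, with the following properties.*

*(i) The first pivot element satisfies $G\le D\le 2^{O(N^2)}G$, and $(0,0,0,0,1)$ is optimal for every $t$.*

*(ii) If $F(t)=0$, the first recovery has length $T$, and the method then stops.*

*(iii) If $F(t)=1$, the first recovery has length at least $T+G-2$, and a second major iteration is needed.*

**Corollary 2.** *Each of the following questions about (2) is P-complete.*

*(a) For $m=3$: does the first major iteration end with $\sum a_iw_i=c$?*

*(b) For $m=4$: does the surplus exceed a given rational number?*

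*(c) For $m=5$: is a second major iteration needed?*

*(d) For $m=5$: is the first recovery longer than a given number?*

*For each question, given a family, it is NP-complete to decide whether some member has answer yes, coNP-complete to decide whether all do, and #P-complete to count those that do. For every fixed $\varepsilon\in(0,1)$, the hardness statements for (d) persist when each first recovery is promised to have length at most $(\log_2D)^\varepsilon$ or at least $D^{1-\varepsilon}$.*

Thus Glover's symptom always appears somewhere in a long recovery, but no NC test on the initial tableau recognizes the long recoveries unless P = NC. Part (b) places a similar limit on sharpening his Theorem 5 to an exact evaluation of the gain.

The last theorem indicates why three variables are needed.

**Theorem 5.** *For (2) with $m=2$, the first major iteration ends at the point that lex minimizes $(wb,\,c-wA)$ over the integer points satisfying the knapsack constraint and $w_i\ge0$ for $i\ne s$.*

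This point is found by solving at most four integer programs in the plane. Planar integer programming is NC-equivalent to computing the Euclidean remainder sequence of two integers [13]. A two-variable version of (a), (b) or (c) would therefore make Euclid's algorithm P-hard under NC Turing reductions.

Theorem 1 rests on two counting lemmas. For Theorems 2–4, we turn a circuit into a register program (Lemmas 3 and 4), the program into a sequence of columns (Lemma 5), and that sequence into a knapsack problem (Lemmas 6 and 7).

## 5. Lemmas and Proofs.

Call an iteration (1) *quiet* if $x_v>n/2$ and $x_v>x_i$ for all $i\ne v$, including $i=0$. A quiet iteration has $k=2$ and all $q_i=0$. A *run* is a maximal sequence of consecutive quiet iterations that use the same slot. A *block* is a run or a single iteration that is not quiet.

**Lemma 1.** *Fewer than $(m+1)\ell$ iterations of a recovery are not quiet.*

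**Proof of Lemma 1.** Let $\Phi$ be the total number of binary digits of $n,x_0,\dots,x_{m-1}$, where zero has no digits. Then $1\le\Phi\le(m+1)\ell$.

In this list an iteration keeps the number $x_v$, replaces $n$ by $kx_v-n<x_v$, and replaces every other $x_i$ by $x_i\bmod x_v$. So $\Phi$ never increases. If $x_v\le n/2$, then $n$ is replaced by a number less than $n/2$. If $x_i\ge x_v$ for some $i\neq v$, then $x_i$ is replaced by a number less than $x_i/2$. In either case $\Phi$ decreases. ∎

**Lemma 2.** *A sequence of consecutive quiet iterations contains at most $2\ell$ runs.*

**Proof of Lemma 2.** Call $d_i=n-x_i\ge1$ the *gap* of slot $i$. A quiet iteration uses the slot $v$ of smallest gap. It leaves $d_v$ unchanged and subtracts $d_v$ from every other gap.

Let three consecutive runs use slots $v_1,v_2,v_3$, with gaps $e_1,e_2,e_3$. When the third begins, slot $v_2$ has gap $e_2$ and slot $v_1$ has gap at most $e_1-e_2$. Hence
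$$e_3\le\min(e_2,\ e_1-e_2)\le e_1/2 .$$
Run number $2\ell+1$ would thus have gap at most $D/2^\ell<1$, which is impossible. ∎

**Proof of Theorem 1.** By Lemmas 1 and 2 there are at most $(m+1)\ell(2\ell+1)$ blocks. An iteration that is not quiet is carried out directly.

At the start of a run in slot $v$, put $\delta=p-u^v$ and $d=n-x_v$. After $j$ iterations of the run, the pivot row is $p-j\delta$, slot $v$ holds $u^v-j\delta$, and all other rows are unchanged. The run continues for one more iteration exactly when the following conditions hold:

- $2(x_v-jd)>n-jd$, and $x_v-jd>x_i$ for all $i\ge0$ with $i\ne v$;
- $u^v-j\delta$ is lex negative;
- $x_i(u^v-j\delta)-(x_v-jd)u^i$ is lex negative for every slot $i\ne v$ with $x_i>0$.

Each condition requires an affine function of $j$ to lie in a convex set. The integers $j\ge0$ satisfying all of them therefore form an interval, which contains 0 and does not contain $D$. Binary search finds the length of the run, and the formulas above give any tableau within it. The rows holding $p$ and $u^v$ exchange roles at each iteration, so the parity of $j$ gives their positions in the tableau.

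A block multiplies the largest absolute value in the tableau by at most $2D+1$. The entries thus gain $O(m\ell^3)$ binary digits in all, and the whole computation takes polynomial time. ∎

**Proof of Corollary 1.** Some block has more than $R$ iterations, and is therefore a run. At its start $p+a=\delta$. The row $p-R\delta$ is a later pivot row, so $p_r-R\delta_r>0$ and $p_0-R\delta_0\le0$. Also $\delta_r=d>0$, and $\delta_0\le0$ by the second fact quoted from [5]. These four inequalities give the assertion. ∎

We turn to the lower bounds. A *program* acts on positive integer registers $\beta_1,\dots,\beta_\kappa$. It is a list of instructions of two kinds, where $v\ne j$:

- SCALE$(v,j,\theta)$, with $\theta$ rational and $0<\theta\le1$, sets $\beta_v$ to $\lceil\theta\beta_j\rceil$.
- ADD$(v,j)$ sets both $\beta_v$ and $\beta_j$ to $\beta_v+\beta_j$.

Fractions need not be in lowest terms. SCALE with $\theta=1$ copies a register.

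With one scratch register $v$, we can replace $\beta_j$ by $\lceil\theta\beta_j\rceil$ for any rational $0<\theta\le64$. First double $\beta_j$ six times, each time by a copy and an ADD. Then apply SCALE$(v,j,\theta/64)$ and copy the result back.

**Lemma 3.** *For a circuit $F$ and an integer $t\ge0$, put $Z_0=64t+2$ and $Z_j=64Z_{j-1}+1+z_j$. There are rationals $\theta_j\in(19,32)$, independent of $t$ and with $O(N)$ binary digits, such that*
$$Z_j=\big\lceil(64/\theta_j)\lceil\theta_jZ_{j-1}\rceil\big\rceil\qquad(1\le j\le N).$$

**Proof of Lemma 3.** Put $y_0=2$ and $y_i=1+z_i$ for $i\ge1$. Then
$$Z:=Z_{j-1}=64^jt+\sum_{i=0}^{j-1}y_i\,64^{j-1-i}.$$
We take $\theta=\theta_j$ of the form $\mu-\alpha$ with $\mu$ an integer. If $\varphi$ is the fractional part of $\alpha Z$, then $\lceil\theta Z\rceil=\theta Z+\varphi$. The right side in the lemma therefore equals $64Z+\lceil64\varphi/\theta\rceil$. It suffices to arrange that
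$$0<64\varphi<\theta\ \text{ if }z_j=0,\qquad \theta<64\varphi<2\theta\ \text{ if }z_j=1.$$

Suppose $j\le L$. Take $\mu=32$ and $\alpha=2^{-7j}$. The digit of weight $2^{7j-1}$ in $Z$ is $z_j$, and $Z$ is not divisible by 64. Hence $0<\varphi\le\frac12-\alpha$ if $z_j=0$, and $\frac12\le\varphi\le1-\alpha$ if $z_j=1$. The required inequalities follow.

Suppose $z_j$ is a gate with arguments $z_f$ and $z_g$. Take
$$\alpha=\frac{3-64^f-64^g}{8\cdot64^{j-1}},$$
so that $|\alpha|<1$. For $0\le i<j$, the number $64^iZ/64^{j-1}$ is a multiple of 64 plus $y_i+\eta_i$, where $0\le\eta_i<2/63$. Consequently
$$8\varphi=4-z_f-z_g+\eta,\qquad \eta=3\eta_0-\eta_f-\eta_g,\qquad|\eta|<0.1 .$$
Thus $64\varphi$ is within $0.8$ of 32, 24 or 16, according as $z_f+z_g$ is 0, 1 or 2. For a NAND gate take $\mu=20$, so that $19<\theta<21$. For a NOR gate take $\mu=28$, so that $27<\theta<29$. In both cases the required inequalities hold. ∎

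**Lemma 4.** *For a circuit $F$ there are two programs, each of $O(N)$ instructions, that behave as follows whenever $U\ge2^L$ is a power of two and $0\le t<U$.*

*(a) The first has two registers. Started at $(64t+2,\,1)$, it ends with $\beta_1$ even if and only if $F(t)=1$.*

*(b) The second has three registers. Started at $(64t+2,\ 64(U-1-t)+2,\ 1)$, it ends with every register equal to $K+F(t)$, where $K$ depends only on $N$ and $U$.*

*In both programs all registers stay between 1 and $M=64^{N+2}U$.*

**Proof of Lemma 4.** For (a), compute $Z_N$ in register 1 by Lemma 3, with register 2 as scratch. This number is even exactly when $z_N=1$.

For (b), use register 3 as scratch, and again compute $Z_N$ in register 1. Now exchange NAND and NOR throughout the circuit and replace $t$ by $U-1-t$. This complements every input and hence, by De Morgan's laws, every $z_j$. Let $\bar Z_j$ be the corresponding numbers of Lemma 3, and compute $64\bar Z_{N-1}$ in register 2. The sum
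$$S=Z_{N-1}+\bar Z_{N-1}=64^N(U-1)+4\cdot64^{N-1}+3\,\frac{64^{N-1}-1}{63}$$
does not depend on $t$. Adding registers 1 and 2 gives $64S+1+F(t)$. Copy this to register 3 and put $K=64S+1$.

Finally, $Z_j$ and $\bar Z_j$ are less than $64^{j+1}U$. The values produced in passing from $Z_{j-1}$ to $Z_j$ are at most $64^2Z_{j-1}$, and likewise for $\bar Z_j$. The final sum is less than $2\cdot64^{N+1}U$. This gives the bound $M$. ∎

A *state* is an integer vector $(n;x_1,\dots,x_\kappa)$ with $0\le x_i<n$. A *move* consists of a slot $v$ and integers $k$ and $q_i$ $(i\ne v)$. The *predecessor* of a state $(n';x')$ under the move is defined by
$$n=kn'-x'_v,\qquad x_v=n',\qquad x_i=q_in'+x'_i\quad(i\ne v).\tag{3}$$
If the predecessor is itself a state, then $k=\lceil n/x_v\rceil$ and $q_i=\lfloor x_i/x_v\rfloor$. In that case the iteration (1) in slot $v$ carries $(n;x)$ to $(n';x')$.

A *chain* is a sequence of states, each the predecessor of the next under a specified move. A chain *acts* on registers as follows. At the state $(n;x)$ with registers $\beta$, put
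$$h=\lceil x\cdot\beta/n\rceil .$$
The move from that state replaces $\beta_v$ by $h$.

**Lemma 5.** *Let a program with two or three registers, an integer $M\ge1$, and a state be given. There is a chain ending at that state which acts as the program does, whenever the program keeps its registers between 1 and $M$. It has one move for each SCALE and two for each ADD, and these moves depend only on the instruction and on $M$.*

**Proof of Lemma 5.** Put $H=8M^2$ and build the chain backward. For an instruction on registers $v$ and $j$, let $o$ be the remaining register. If there is none, omit the terms involving $o$.

For SCALE$(v,j,\theta)$ with $\theta=P/Q$, use the move in slot $v$ with
$$k=QH+1,\qquad q_j=PH-2M-1,\qquad q_o=0 .$$
Since $1\le q_j\le k-2$, every $x_i$ lies between 0 and $(k-1)n'$, while $n>(k-1)n'$. So the predecessor is a state. With $\xi_i=x'_i/n'\in[0,1)$,
$$\frac{x\cdot\beta}{n}=\frac{\beta_v+(q_j+\xi_j)\beta_j+\xi_o\beta_o}{k-\xi_v}.$$
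The numerator is at most $2M+(PH-2M)\beta_j\le PH\beta_j$, and the denominator exceeds $QH$. So the quotient is less than $\theta\beta_j$. It is also at least
$$\frac{q_j\beta_j}{k}=\theta\beta_j-\frac{(\theta+2M+1)\beta_j}{QH+1}\ \ge\ \theta\beta_j-\frac{4M^2}{QH+1}\ >\ \theta\beta_j-\frac1Q .$$
As $\theta\beta_j$ is a multiple of $1/Q$, we obtain $h=\lceil\theta\beta_j\rceil$.

For ADD$(v,j)$, use first the move in slot $v$ with $k=2$, $q_j=1$, $q_o=0$, and then the move for SCALE$(j,v,1)$. Let the three vectors involved be $(n;x)$, $(n';x')$ and $(n'';x'')$, in this order. The middle one is a state by the preceding case. Put $d=n'-x'_v$. Equations (3) for the second move give
$$n'>Hn'',\qquad x'_j=n'',\qquad x'_o<n'',\qquad 2Mn''<d\le(2M+2)n''.$$
Equations (3) for the first move give
$$n=n'+d,\qquad x_v=n-d,\qquad x_j=n-(d-n''),\qquad x_o=x'_o .$$
Hence $(n;x)$ is a state, and
$$n(\beta_v+\beta_j)-x\cdot\beta=d\beta_v+(d-n'')\beta_j-x_o\beta_o .$$
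The right side exceeds $2Mn''-Mn''>0$. It is at most $2dM\le Hn''<n$. So the first move sets $\beta_v$ to $\beta_v+\beta_j$, and the second copies this value to $\beta_j$. ∎

A *companion* of a chain assigns to each state an integer vector $(\pi;\gamma_1,\dots,\gamma_\kappa)$, in such a way that consecutive vectors satisfy (3) with the same moves:
$$\pi=k\pi'-\gamma'_v,\qquad\gamma_v=\pi',\qquad\gamma_i=q_i\pi'+\gamma'_i\quad(i\ne v).$$
It is determined by its last member, which may be chosen freely. The next lemma shows how one further row of the tableau can carry all the registers.

**Lemma 6.** *Let a chain with a companion act on registers. At each state put*
$$\sigma=hn-\beta\cdot x,\qquad\tau=h\pi-\beta\cdot\gamma .$$
*Then $0\le\sigma<n$, and for each move there is an integer $q$ with $\sigma=qn'+\sigma'$ and $\tau=q\pi'+\tau'$.*

**Proof of Lemma 6.** The bounds on $\sigma$ follow from the definition of $h$. Since $\beta'_v=h$ and $\beta'_i=\beta_i$ for $i\neq v$, substitution gives
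$$\tau=\Big(hk-\beta_v-\sum_{i\ne v}q_i\beta_i\Big)\pi'-\beta'\cdot\gamma' .$$
The same identity holds for $\sigma$, with $(n';x')$ in place of $(\pi';\gamma')$. Let $q$ be the expression in parentheses minus $h'$. ∎

At each state of a chain with a companion, put $\lambda=\pi/n$ and $\rho_i=\lambda x_i-\gamma_i$. Call the companion *admissible* if at the last state $\lambda$ and all $\rho_i$ are positive.

**Lemma 7.** *Let a chain with $m-1$ slots and an admissible companion begin with $(n;x)$ and $(\pi;\gamma)$. Let $c$ and $J_1,\dots,J_{m-1}$ be positive integers, and put*
$$a_m=n,\quad b_m=\pi,\qquad a_i=J_in-x_i,\quad b_i=J_i\pi-\gamma_i\quad(i<m).$$
*These data are positive. On the resulting problem (2), Step 2 pivots on row $m$. The recovery then begins by performing all the moves of the chain, and its costs $(\pi;\gamma_1,\dots,\gamma_{m-1})$ follow the companion.*

**Proof of Lemma 7.** For each move, (3) gives
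$$\pi-\lambda'n=\rho'_v,\qquad\gamma_v=\lambda'x_v,\qquad\gamma_i=\lambda'x_i-\rho'_i\quad(i\ne v).\tag{4}$$
It follows that
$$\lambda=\lambda'+\frac{\rho'_v}{n},\qquad\rho_v=\frac{x_v}{n}\rho'_v,\qquad\rho_i=\rho'_i+\frac{x_i}{n}\rho'_v\quad(i\ne v).\tag{5}$$
By backward induction, $\lambda$ and all $\rho_i$ are positive at every state.

At the first state, $b_m=\lambda a_m$, while $b_i=\lambda a_i+\rho_i$ and $a_i>0$ for $i<m$. So the data are positive, and row $m$ alone minimizes $b_i/a_i$. Step 2 pivots on this row. Since $\lceil a_i/n\rceil=J_i$, the result has column $(n;x)$ and costs $(\pi;\gamma)$.

Suppose the recovery has reached a state other than the last, and let $v$ be the slot of the next move. By (4), $\gamma_v>0$, so $u^v$ is lex negative and the recovery continues. Again by (4), $v$ alone maximizes $\gamma_i/x_i$ among the slots with $x_i>0$. Step 4 therefore selects $v$. Its quotients are those of the move, so it produces the next state and the next member of the companion. ∎

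**Remark 1.** In each proof below, the chain comes from Lemmas 4 and 5 and has $T=O(N)$ moves, where $T$ does not depend on $U$. We always take $U=2^{O(N)}$. Each move (3) is then an integer matrix of order at most four whose entries have $O(N)$ binary digits. The explicit formulas above produce all these matrices in parallel, without evaluating the circuit. Multiplying them in a balanced tree gives the first state and the first member of the companion. The remaining data need only a fixed number of further arithmetic operations. Hence all three constructions are in NC.

We write $\beta(t)$ for the initial registers in Lemma 4. They are affine functions of $t$.

**Proof of Theorem 2.** Use program (a) with $U=2^L$. Let the chain end at $(2;1,0)$ and its companion at $(1;-1,-1)$. This companion is admissible. Apply Lemma 7 with $J_1=J_2=2$ and $c=x\cdot\beta(t)$, where $x$ belongs to the first state. Here $c>0$, because $x\ne0$ by (3).

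Step 2 leaves the slack $x_0=\lceil c/n\rceil n-c=\sigma$. Each iteration replaces $x_0$ by $x_0\bmod n'$, so by Lemma 6 we have $x_0=\sigma$ along the whole chain. At the last state $\gamma_1$ and $\gamma_2$ are negative, and the recovery ends. There $x_0=2\lceil\beta_1/2\rceil-\beta_1$, which is zero exactly when $F(t)=1$. ∎

**Proof of Theorem 3.** Use program (b) with $U=2^{L+T+3}$. Let the chain end at $(1;0,0,0)$ and its companion at $(1;-1,-1,-1)$. Apply Lemma 7 with all $J_i=2$ and $c=x\cdot\beta(t)>0$. For the moment allow every $t$ with $0\le t<U$. As before, $x_0=\sigma$ along the chain, and the recovery ends at the last state.

After Step 2 we have $\gamma_0=h\pi$. By (1) and Lemma 6, the difference $\gamma_0-\tau$ is constant along the chain, so it equals the initial value of $\beta\cdot\gamma$. At the last state $h=0$ and $\rho=(1,1,1)$, whence $\tau=\beta\cdot\rho=3K+3F(t)$. The simplex value is the initial value of $\lambda\,x\cdot\beta$. Therefore
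$$\text{surplus}=(\beta\cdot\rho)_{\rm last}-(\beta\cdot\rho)_{\rm first}=\Delta_0+\Delta_1t+3F(t),\tag{6}$$
where $\Delta_0+\Delta_1t=3K-\beta(t)\cdot\rho_{\rm first}$.

We show that the slope $\Delta_1$ is negligible. By (5), a move increases $\beta\cdot\rho$ by
$$\rho'_v\,(h-x\cdot\beta/n),$$
which lies in $[0,\rho'_v)$. Also by (5), $\max_i\rho_i$ at most doubles with each backward step. The surplus thus lies in $[0,2^T)$ for every $t<U$. Comparing $t=0$ with $t=U-1$ in (6) gives $|\Delta_1|(U-1)<2^T+3$, and so $|\Delta_1|<2^{-L}$.

Now restrict $t$ to $0\le t<2^L$. The surplus is less than $\Delta_0+1$ when $F(t)=0$, and greater than $\Delta_0+2$ when $F(t)=1$. Take $\Delta=\Delta_0+3/2$. ∎

**Proof of Theorem 4.** Use program (b) with $U=2^L$. Let the chain end at $(G;0,0,0)$ and its companion at $(G-1;-G,-G,-G)$. By (3), all entries of all states are multiples of $G$, and hence so is $\sigma$. Put $C=G-2-3G(K+1)$. For each $t$, adjoin to every state a fourth slot with
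$$x_4=\sigma+G-1,\qquad\gamma_4=\tau+C .$$
(The quantities $h,\sigma,\tau$ and all scalar products still refer to the first three slots.)

Since $\sigma\le n-G$, we have $0\le x_4<n$. By Lemma 6 the enlarged sequences are again a chain and a companion. At the last state $h=0$, $\sigma=0$ and $\tau=3G(K+F(t))$, so
$$x_4=G-1,\qquad\gamma_4=G-2-3G\,(1-F(t)).$$
The enlarged companion is admissible, because $G-2<(G-1)^2/G$.

Apply Lemma 7 with $J_1=J_2=J_3=2$, $J_4=h+2$ and $c=n-G+1$, where all quantities refer to the first state. Then
$$a_4=2n-G+1+x\cdot\beta(t),\qquad b_4=2\pi-C+\gamma\cdot\beta(t).$$
These are affine in $t$, and the other data do not depend on $t$.

For $i\le4$ we have $a_i>n=a_5>c>0$ and $b_i>\lambda a_i>b_5$. So $(0,0,0,0,1)$ is optimal. Since $D=n$, Remark 1 gives the bounds on $D$. This proves (i).

Step 2 moves to the point $(0,0,0,0,1)$, with slack $x_0=G-1$. All pivot elements along the chain are at least $G$, so the bottom row does not change during the $T$ moves. If $F(t)=0$, then $\gamma_1,\dots,\gamma_4$ are negative at the last state. The recovery ends there, the current point is feasible, and the method stops. This proves (ii).

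Let $F(t)=1$. From the last state on, the first three slots have $x_i=0$, and they are neither selected nor changed. By induction on $j\le G-2$, after $j$ further iterations
$$(n,\pi)=(G-j,\ G-1-j),\qquad(x_4,\gamma_4)=(G-1-j,\ G-2-j).$$
Indeed, for $j\le G-3$ we have $\gamma_4>0$, so another iteration takes place in slot 4, with $k=2$. The length is thus at least $T+G-2$.

The first of these further iterations reduces $x_0$ to 0, where it stays. So the recovery ends at a point with $\sum a_iw_i=c$. As $0<c<\min_ia_i$, this point has a negative coordinate, and the method does not stop. This proves (iii). ∎

**Proof of Corollary 2.** By Theorem 1 the four questions are in P. Their versions for families are therefore in NP, coNP and #P, respectively.

Evaluating a circuit is P-complete [8]. Deciding whether some input or every input satisfies a circuit is NP-complete or coNP-complete, respectively, and counting the satisfying inputs is #P-complete. In Theorems 2–4, member $t$ has answer yes exactly when $F(t)=1$; in (d) the given number is $T$. This proves hardness in every case.

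For the last assertion take $G=2^{N^e}$, where the constant $e$ is large in terms of $\varepsilon$. By Theorem 4(i), we then have $T\le(\log_2D)^\varepsilon$ and $G-2\ge D^{1-\varepsilon}$. ∎

**Proof of Theorem 5.** Say $s=2$. Let $\mathcal C$ be the set of integer points that satisfy the knapsack constraint and $w_1\ge0$. For $w\in\mathcal C$, at each stage of the recovery there are unique integers $\omega,\omega_1$ with
$$(wb,\,c-wA)=a^0-\omega p+\omega_1u^1 .$$
After Step 2, $\omega_1=w_1\ge0$. Column 1 gives $n\omega\ge x_1\omega_1-x_0$. As $x_0<n$, it follows that $\omega_1\ge0$ implies $\omega\ge0$. By (1), the next value of $\omega_1$ is the present value of $\omega$. Both therefore remain nonnegative. When the recovery ends, $-p$ and $u^1$ are lex positive. Hence the final $a^0$ is lex at most $(wb,\,c-wA)$ for every $w\in\mathcal C$.

It remains to show that the current point lies in $\mathcal C$. It satisfies the knapsack constraint because $x_0\ge0$. Let $j$ be the column of the constraint $w_1\ge0$, so that $u^0_j$ is the first coordinate of the current point. After Step 2 we have $p_j=0$, $u^1_j=-1$ and $u^0_j=0$. Since $k\ge2$, the iteration (1) preserves the inequalities $u^1_j<p_j\le0$. Since $q_0\ge0$, it never decreases $u^0_j$. Thus the first coordinate stays nonnegative. ∎

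## 6. Example Problems and Comments.

**Example Problem 1.** Glover's slow example minimizes $w_1+28w_2$ subject to $w_1+45w_2\ge98$. After Step 2,
$$(n,\pi)=(45,28),\qquad(x_1,\gamma_1)=(44,27),\qquad x_0=37 .$$
The recovery has three blocks. The first is a run with pivot elements $44,\dots,38$. The second is a single iteration with pivot element 37, which changes the bottom row. The third is a run with pivot elements $36,\dots,18$. The algorithm of Theorem 1 computes the result with two binary searches and one ordinary iteration.

**Example Problem 2.** The chain
$$(20;18,19),\qquad(18;16,1),\qquad(1;0,0)$$
uses slots 1 and 2 in turn. It has the shape of the ADD construction, with smaller quotients than Lemma 5 prescribes. For $1\le t\le5$ it carries the registers $(t,t)$ to $(2t,2t)$, since $\lceil37t/20\rceil=\lceil33t/18\rceil=2t$. An admissible companion is $(23;19,20)$, $(19;15,1)$, $(1;-1,-1)$. With $t=3$, $c=37t$ and $J_1=J_2=2$, Lemma 7 gives the problem

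$$\text{minimize }27w_1+26w_2+23w_3\quad\text{subject to}\quad22w_1+21w_2+20w_3\ge111 .$$

Columns 0 and 1 of its successive tableaus are as follows.

| Row | Initial | After Step 2 | First Step 4 | Second Step 4 |
|---|---|---|---|---|
| $a^1$ | −27, 22 | 19, −18 | −19, 18 | −1, 0 |
| $a^2$ | −26, 21 | 20, −19 | 1, −1 | −1, 1 |
| $a^3$ | −23, 20 | −23, 20 | 15, −16 | −1, 0 |
| $a^0$ | 0, 111 | 138, −9 | 138, −9 | 129, 0 |

As in the proof of Theorem 3, the final value 129 is the initial $\beta\cdot\gamma=3\cdot19+3\cdot20$ plus the sum $6+6$ of the doubled registers.

Our results concern one major iteration. Theorem 1 removes the recovery as a source of exponential work within such an iteration, but it gives no bound on the number of major iterations. The hardness results use large coefficients written in binary. The counting result concerns specified families of problems, and does not say how often long recoveries occur in practice.

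Two questions about the number of variables remain open. We do not know whether the length of a recovery is already P-hard to predict with three or four variables, or whether the surplus question is P-hard with three.
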